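\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\m}{\mathcal{M}}
\newcommand{\bm}{\partial\mathcal{M}}
\newcommand{\cl}{\mathfrak{M}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\reach}{\operatorname{reach}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\para}[1]{\medskip\noindent\textbf{\textsf{#1}}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Topological Inference of Thin Manifolds with Boundary:\\ Homology, Homotopy Type and Diffeomorphism Type\\ Have Different Sample Complexities}
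\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many random points are needed to learn the topology of a $k$-dimensional manifold with boundary? Two lengths are involved: the reach $\tau$ of the manifold and the reach $\delta$ of its boundary, which is much smaller when the manifold is thin. For volume $V$, Wang and Wang (2018) showed that order $V\delta^{-k}$ points suffice, up to a logarithm. We determine the minimax sample size for connected manifolds up to constant factors, and find that its exponent depends on the invariant. Put $\nu_s=V/(\tau^s\delta^{k-s})$. The $j$-th homology group costs $\nu_j\log\nu_j$ points, and the homotopy type costs $\nu_1\log\nu_1$. In positive codimension, orientability, the homology of the boundary, the diffeomorphism type and the ambient isotopy type all cost $\nu_{2/3}$, with no logarithm. Thus a manifold and its boundary can be reconstructed from a sample far too sparse to resolve the boundary. Moreover, tasks that are equally hard for closed manifolds are separated by polynomial factors once a boundary is allowed.
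\end{abstract}

\tableofcontents

\section{Introduction}

A basic question of \emph{manifold learning} is how much data is needed to identify the topology of a submanifold of $\R^N$. For a closed $k$-manifold of reach $\tau$ and volume $V$ the answer is known. Niyogi, Smale and Weinberger~\cite{NSW} showed that a union of balls around order $(V/\tau^k)\log(V/\tau^k)$ uniform points deformation retracts to the manifold. Balakrishnan et al.~\cite{B1,B2} showed that no method can find the homology with fewer. A sample of the same order yields a reconstruction up to isotopy~\cite{AL}. So for closed manifolds it does not matter whether one asks for the homology, the homotopy type or the diffeomorphism type.

A manifold with boundary has two strata, each with its own reach. Wang and Wang~\cite{WW} extended the theorem of~\cite{NSW} to this setting, with $\tau$ replaced by a number $\delta$ below both reaches. They remarked that their bound overestimates what is needed for homology alone, and they distinguished carefully between weaker and stronger notions of topological recovery. This raises two questions. What does a boundary of small reach really cost? Do the stronger notions really need more data?

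In this paper we answer both questions for connected manifolds, with matching upper and lower bounds (Theorem~\ref{main}). The interesting case is $\delta\ll\tau$. The manifold may then have parts that look $j$-dimensional at scale $\tau$ and have thickness $\delta$ in the other $k-j$ directions, with $j$ and the thickness varying from place to place. A narrow annulus and a narrow M\"obius strip are the simplest examples. A few points show that both have the homotopy type of a circle. Telling them apart is harder, because a sideways displacement of a sample point can be explained either by the width of the strip or by a small bend in its core.

The proof has four parts. First, the region missed by a sparse sample has small Hausdorff content, hence small Urysohn width, and so it cannot affect homology in high degrees (Theorem~\ref{homology}). Second, a coarse net with coarse tangent spaces determines a manifold with boundary up to ambient isotopy, with no condition on the reach of the boundary (Theorem~\ref{reconstruct}). Third, the tangent spaces of a thin part can be read from rare triples of unusually close points, as soon as the typical spacing is of order $\tau^{2/3}\delta^{1/3}$ (Theorem~\ref{tangent}). Fourth, at larger spacings a random multiscale bending of the core hides a half twist from every estimator (Theorem~\ref{lower}).

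Several earlier results are close to ours. Chazal et al.~\cite{CCL} and Attali et al.~\cite{Att} recover the homotopy type from a sample that is dense at scale $\tau$, with no condition on the boundary. Our upper bound for the homotopy type is this fact together with a volume estimate, and we include it for comparison. Dey et al.~\cite{DLRW} reconstruct densely sampled surfaces with boundary in $\R^3$ up to isotopy. Aamari, Aaron and Levrard~\cite{AAL} introduced the model with two reaches that we use, and found the minimax rates of estimation in Hausdorff distance. Their guarantees, including those for tangent spaces, require a sample that is dense at scale $\delta$.

We also borrow several tools. Reading homology from the map between two offsets goes back to~\cite{CL,CEH}. The width inequality was conjectured by Guth~\cite{Guth} and proved in~\cite{LLNR,Pap}. Closed manifolds are fitted by implicit equations like ours in~\cite{CC,FIKLN}. Our statistic for triples is a geometric form of the pseudo-residual of~\cite{GSJ}. Close design points are exploited for variance estimation in~\cite{SGWH} and, together with local interpolation, in~\cite{ArL,DMRW}.

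\para{Result at a glance.}
With $\nu_s=V/(\tau^s\delta^{k-s})$, the sample sizes are as follows, from largest to smallest.
\begin{center}
\begin{tabular}{lll}
\hline
Task & Sample size & \\ \hline
Homotopy type, bound of~\cite{WW} & $\nu_0\log\nu_0$ & sufficient\\
Isotopy or diffeomorphism type, orientability & $\nu_{2/3}$ & necessary and sufficient\\
Homotopy type & $\nu_1\log\nu_1$ & necessary and sufficient\\
Homology in degree $j$, $1\le j\le k$ & $\nu_j\log\nu_j$ & necessary and sufficient\\ \hline
\end{tabular}
\end{center}

\section{Notations and preliminaries}

\subsection{Basics on manifolds}

We write $B_r(p)$ for the open ball and $K^r=\{z:d(z,K)<r\}$ for the open offset of $K\subset\R^N$. A set $Y\subset K$ is \emph{$r$-dense} if $K\subset Y^r$. The \emph{reach} of a closed set $K$ is the largest $r$ such that every $z\in K^r$ has a unique nearest point $\pi(z)\in K$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive, depend only on $k$, and may change from line to line.

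We use the following results of Federer~\cite[Theorems 4.8 and 4.18]{Fed}. We have $\reach(K)\ge r$ if and only if, for all $p,q\in K$, the vector $q-p$ is within $|q-p|^2/(2r)$ of the tangent cone of $K$ at $p$. Suppose that $\reach(K)\ge1$, and write $d=d(z,K)$. Then $\pi$ is $2$-Lipschitz on $K^{1/2}$, the offset $K^r$ deformation retracts to $K$ for $r\le1$, and $d$ is $C^1$ on $K^1\setminus K$ with $\nabla d=(z-\pi(z))/d$. Moreover
\begin{equation}\label{growth}
|z-q|^2\ge d^2+(1-d)\,|q-\pi(z)|^2\qquad(z\in K^1,\ q\in K).
\end{equation}
By~\cite[Theorem 1]{BLW}, points $p,q\in K$ with $|p-q|<2$ are joined in $K$ by a path of length at most $2\arcsin(|p-q|/2)$.

Let $\m\subset\R^N$ be a compact smooth $k$-manifold, possibly with boundary, with $\reach(\m)\ge1$. Let $P_p$ be the orthogonal projection to the linear tangent space $T_p\m$, and let $Q_p=I-P_p$. Then
\begin{equation}\label{flat}
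|Q_p(q-p)|\le\tfrac12|q-p|^2,\qquad \|Q_p-Q_q\|\le2|p-q|\qquad(p,q\in\m).
\end{equation}
The first inequality is Federer's. It bounds the second fundamental form by $1$, and the second follows by integrating along a shortest path. By \eqref{flat}, $P_p$ embeds $\m\cap B_{1/8}(p)$ in $T_p\m$ and shrinks distances by a factor of at most $2$. We call this map the \emph{chart at $p$}.

Let $\gamma$ be a unit speed shortest path in $\m$ of length at most $1$. Then $|\gamma(t+s)-\gamma(t-s)|\ge2\sin s$, and the parallelogram law gives
\[
|\gamma(t+s)+\gamma(t-s)-2\gamma(t)|^2\le4s^2-4\sin^2s\le 4s^4 .
\]
Hence $|\gamma''|\le2$ in the sense of distributions. Therefore, for $a,b>0$,
\begin{equation}\label{geodesic}
\Big|\gamma(t)-\frac{b\,\gamma(t-a)+a\,\gamma(t+b)}{a+b}\Big|\le ab,\qquad |\gamma(t)-\gamma(t')|\ge0.9\,|t-t'|.
\end{equation}

\subsection{Hausdorff content and Urysohn width}

The \emph{$j$-dimensional Hausdorff content} of a set is the infimum of $\sum r_i^j$ over its covers by balls of radii $r_i$. The \emph{Urysohn width} $UW_{j-1}(Y)$ of a metric space $Y$ is the infimum of the numbers $w$ for which there is a continuous map from $Y$ to a $(j-1)$-dimensional simplicial complex whose fibres have diameter at most $w$.

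\begin{theorem}[{\cite[Theorem 1.6]{LLNR}, \cite{Pap}}]\label{width}
For each integer $j\ge1$ there is $\epsilon_j>0$ with the following property. If every ball of radius $R$ in a compact metric space $Y$ has $j$-dimensional Hausdorff content less than $\epsilon_jR^j$, then $UW_{j-1}(Y)\le R$.
\end{theorem}

\subsection{Sample complexity}

Let $\cl=\cl(k,N,\tau,\delta,V)$ be the class of compact connected smooth $k$-manifolds $\m\subset\R^N$, possibly with boundary, such that
\[
\reach(\m)\ge\tau,\qquad\reach(\bm)\ge\delta,\qquad\vol(\m)\le V .
\]
The data $X$ are $n$ independent uniform points of $\m$. For an invariant $I$, let $n(I)$ be the least $n$ for which some estimator returns $I(\m)$ with probability at least $3/4$ for every $\m\in\cl$. Homology has integer coefficients. Throughout,
\[
\nu_s=\frac{V}{\tau^s\,\delta^{k-s}} .
\]

For probability measures $\mathsf P,\mathsf P'$ let $\TV$ be the total variation distance, and let $\aff(\mathsf P,\mathsf P')=\int\sqrt{d\mathsf P\,d\mathsf P'}$. The affinity is multiplicative over products and does not decrease when the same map is applied to both measures. Le Cam's inequality states that $1-\TV\ge\frac12\aff^2$; see~\cite[Section 2.4]{Tsy}. We also use Harris's inequality: bounded decreasing functions of a Poisson process are nonnegatively correlated~\cite[Theorem 20.4]{LP}.

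\section{The main results}

\begin{theorem}\label{main}
Let $k\ge2$, $N\ge k+1$ and $A>0$. Suppose that $\delta\le c\tau$ and $C\tau^k\le V\le\tau^k(\tau/\delta)^A$. Then:
\begin{enumerate}
\item[(a)] $n(H_j)\asymp\nu_j\log\nu_j$ for $1\le j\le k$.
\item[(b)] $n(\text{homotopy type})\asymp\nu_1\log\nu_1$.
\item[(c)] $n(I)\asymp\nu_{2/3}$ when $I$ is any one of the following: orientability, the homology of $\bm$, the homeomorphism type, the diffeomorphism type, the ambient isotopy type.
\end{enumerate}
Here $c$, $C$ and the implied constants depend only on $k$ and $A$. The upper bound on $V$ is used only in (c).
\end{theorem}

By scaling, \emph{we take $\tau=1$ from now on}. Theorem~\ref{main} follows from the next four theorems. The first holds for every set of positive reach, and so applies to manifolds with convex corners and to spaces of mixed dimension. The sample need not be dense at any scale below the reach.

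\begin{theorem}\label{homology}
Let $K\subset\R^N$ be compact with $\reach(K)\ge1$, and let $\delta\le1/50$. Let $X$ consist of $n$ independent points from a probability measure $\mu$ on $K$ with $\mu(B_\delta(p))\ge a>0$ for all $p\in K$. For $j\ge1$ put $b=\epsilon_j\,a\,(100\delta)^{-j}$. Then with probability at least $1-b^{-1}e^{-nb}$,
\[
\operatorname{im}\big(H_i(X^{1/5})\to H_i(X^{1/2})\big)\cong H_i(K)\qquad\text{for all }i\ge j .
\]
\end{theorem}

The second theorem is deterministic, and the reach of the boundary does not appear in it.

\begin{theorem}\label{reconstruct}
There is $\rho=\rho(k)\in(0,1)$ with the following property. Let $\m\subset\R^N$ be a compact smooth $k$-manifold, possibly with boundary, with $\reach(\m)\ge1$. Let $Y\subset\m$ be finite and $\rho^3$-dense, and let $\hat Q_y$, $y\in Y$, be orthogonal projections with $\|\hat Q_y-Q_y\|\le\rho$. Then the set $\hat\m$ defined from these data by \eqref{estimator} is a smooth manifold, possibly with boundary, and it is smoothly ambient isotopic to $\m$.
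\end{theorem}

\begin{theorem}\label{tangent}
Let $k\ge2$ and let $\rho$ be as above. There are $\eta=\eta(k)\in(0,\rho^3/4)$ and a rule that computes projections $\hat Q_y$, $y\in X$, from $X$ and $k$ alone, with the following property. For every $A>0$ there are $\Lambda,\delta_0>0$, depending only on $k$ and $A$, such that if
\[
\delta\le\delta_0,\qquad 1\le V\le\delta^{-A},\qquad \m\in\cl,\qquad\diam\m\ge2\eta,\qquad n\ge\Lambda\nu_{2/3},
\]
then $\max_{y\in X}\|\hat Q_y-Q_y\|\le\rho$ with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}\label{lower}
Under the hypotheses of Theorem~\ref{main}, $n(H_j)\ge c\nu_j\log\nu_j$ for $1\le j\le k$. Deciding orientability, or finding $H_{k-1}(\bm)$, requires at least $c\nu_{2/3}$ points, even if $\m$ is known to be a disc bundle over a circle.
\end{theorem}

\begin{example}
Consider surfaces in $\R^3$, with $V$ fixed and $\delta\to0$. The bound of~\cite{WW} has order $\delta^{-2}\log(1/\delta)$. By Theorem~\ref{main}, a bounded number of points decides whether $H_2$ vanishes. The homotopy type needs order $\delta^{-1}\log(1/\delta)$ points, and telling an annulus from a M\"obius strip needs order $\delta^{-4/3}$.

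At this last sample size, consecutive points on a ribbon of width $2\delta$ and area $V$ are typically of order $\delta^{1/3}$ apart. Over that distance the ribbon can bend by order $\delta^{2/3}$, which is much more than its width. The nearest neighbours of a typical point therefore do not reveal its tangent plane. Nevertheless the sample determines the surface up to isotopy, including the knotting and linking of its boundary curves.
\end{example}

\section{Proofs of the main results}

Lemmas~\ref{volume} and~\ref{dense} give the volume estimates used throughout. We then prove Theorems~\ref{homology}--\ref{lower} in order, and combine them in Section~\ref{conclusion}.

\subsection{Volumes of balls}

The first assertion below is a crude form of the volume estimate of~\cite{WW}. We include a short proof.

\begin{lemma}\label{volume}
Let $\m\in\cl$, $\delta\le1/8$ and $p\in\m$. Then $\vol(\m\cap B_\delta(p))\ge c\delta^k$. Moreover there is $c_1=c_1(k)\in(0,1/8)$ such that the following holds when $\delta\le c_1$. For every unit vector $e$ with $|P_pe|\ge1/2$ and every $t\in\R$, the points $y$ with $|\langle y,e\rangle-t|\ge c_1\delta$ make up at least half the volume of $\m\cap B_\delta(p)$.
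\end{lemma}

\begin{proof}
Let $d_\partial$ be the distance to $\bm$. We first find $q\in\m$ with $|q-p|\le\delta/3$ and $d_\partial(q)\ge\delta/4$. If $p$ does not qualify, maximize $d_\partial(q)-\frac45|q-p|$ over $\m\cap\overline{B_{\delta/3}(p)}$. On this set $d_\partial<\delta$, and at each point there is a direction into $\m$ in which $d_\partial$ grows at rate at least $0.9$. At a boundary point it is the inward normal. Elsewhere it is the tangential part of $\nabla d_\partial$, whose normal part has length at most $d_\partial/2$ by \eqref{flat}. So the maximizer has $|q-p|=\delta/3$, and hence $d_\partial(q)\ge4\delta/15$.

The chart at $q$ is an open map on $\m\cap B_{\delta/4}(q)$. Its image is relatively closed in the disc of radius $\delta/8$ about $P_qq$, so it contains this disc. This proves the volume bound.

For $y\in\m\cap B_\delta(p)$ we have $\langle y-p,e\rangle=\langle P_p(y-p),P_pe\rangle+O(\delta^2)$. So the chart at $p$ sends the points with $|\langle y,e\rangle-t|<c_1\delta$ into a slab of width $O(c_1\delta)$ in a disc of radius $\delta$. Their volume is $O(c_1\delta^k)$, and it suffices to take $c_1$ small.
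\end{proof}

\begin{lemma}\label{dense}
Let $\m\in\cl$, $\nu_1\ge1$, $\delta\le1/8$ and $4\delta\le r\le1$. Every $r$-separated subset of $\m$ has at most $C\nu_1/r$ points. The sample $X$ is $2r$-dense except with probability $C\nu_1r^{-1}e^{-cnr/\nu_1}$.
\end{lemma}

\begin{proof}
Let $p\in\m$. If $\m\not\subset B_{r/2}(p)$, then by connectedness $\m$ has points at all distances $0,2\delta,4\delta,\dots$ up to $r/2-\delta$ from $p$. The $\delta$-balls about them are disjoint, and there are at least $r/(8\delta)$ of them. In either case $B_{r/2}(p)$ has probability at least $cr/\nu_1$. This gives the first claim. The second is a union bound over a maximal $r$-separated set.
\end{proof}

\subsection{Homology from a sparse sample}

\begin{proof}[Proof of Theorem~\ref{homology}]
Put $R=1/50$, and call $p\in K$ \emph{heavy} if $\mu(B_{2R}(p))\ge b$. A maximal disjoint family of balls $B_{2R}(p)$ with heavy centres has at most $1/b$ members. With the stated probability each of them meets $X$. Assume this. Then the compact set $Y=K\setminus X^{6R}$ contains no heavy point.

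Let $y\in Y$, and take a maximal $2\delta$-separated subset of $Y\cap\overline{B_R(y)}$. The $\delta$-balls about its points are disjoint and lie in $B_{2R}(y)$, so there are fewer than $b/a$ of them. Hence $Y\cap\overline{B_R(y)}$ has $j$-dimensional content less than $(b/a)(2\delta)^j=\epsilon_jR^j$. By Theorem~\ref{width}, $UW_{j-1}(Y)\le R$.

Pulling back a fine closed cover of a $(j-1)$-complex, we cover $Y$ by finitely many compact sets of diameter less than $2R$, no $j+1$ of which meet. Enlarge them slightly to open subsets of $K$ with the same two properties. Add finitely many open subsets of $K\setminus Y$ of diameter less than $2R$, so as to cover $K$. Let $\mathcal N$ be the nerve of this cover, and let $\psi:K\to\mathcal N$ be given by a partition of unity. Let $\sigma:\mathcal N\to\R^N$ be linear on simplices and send each vertex to a point of the corresponding set.

Fix $r\in[3R,1]$, and let $\mathcal N_0$ be the full subcomplex on the sets that meet $X^{2r}$. A simplex outside $\mathcal N_0$ has a vertex whose set lies in $Y$. All of its sets then meet $Y$, so none is an added set, and its dimension is at most $j-1$. Thus $H_i(\mathcal N,\mathcal N_0)=0$ for $i\ge j$.

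The map $\sigma$ sends a simplex into $B_{2R}(x)$, for any common point $x$ of its sets. So with $s=2r+4R$ we have maps of pairs
\[
(K^r,X^r)\xrightarrow{\ \psi\pi\ }(\mathcal N,\mathcal N_0)\xrightarrow{\ \sigma\ }(K^s,X^s).
\]
Moving $z$ linearly to $\pi(z)$ and then to $\sigma\psi\pi(z)$ is a homotopy of maps of pairs from the inclusion to this composite. Hence the inclusion $(K^r,X^r)\to(K^s,X^s)$ is zero on $H_i$ for all $i\ge j$.

Take $r=3R$, so that $s=1/5$. Since $H_i(K^{3R})\to H_i(K^{1/5})$ is an isomorphism, the map $H_i(K^{1/5})\to H_i(K^{1/5},X^{1/5})$ is zero. So $H_i(X^{1/5})\to H_i(K^{1/5})\cong H_i(K)$ is onto. A class in its kernel comes from $H_{i+1}(K^{1/5},X^{1/5})$. Taking $r=1/5$, for which $s<1/2$, we see that this class dies in $X^{1/2}$. Conversely, a class that dies in $X^{1/2}$ dies in $K^{1/2}$, and hence in $K^{1/5}$. The two maps out of $H_i(X^{1/5})$ have the same kernel, and so they have isomorphic images.
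\end{proof}

\subsection{Reconstruction from a net and tangent spaces}

We first define $\hat\m$. Let $Y_0$ be a maximal $\rho$-separated subset of $Y$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,4]$ and $0$ on $[5,\infty)$. For $y\in Y_0$ let $\phi_y(z)$ be proportional to $\chi(|z-y|/\rho)$, with $\sum_y\phi_y=1$. With $\theta=\rho^{-4}\log(2|Y|)$ put
\[
h(z)=-\frac1\theta\log\sum_{y\in Y}e^{-\theta|z-y|^2},\qquad G_1(z)=\sum_{y\in Y_0}\phi_y(z)\,\hat Q_y(z-y).
\]
Let $\Pi(z)$ be the spectral projection of $\sum_y\phi_y(z)\hat Q_y$ for the eigenvalues above $1/2$. Set
\begin{equation}\label{estimator}
\hat\m=\{z:\ h(z)\le\rho^2,\ \ \Pi(z)G_1(z)=0\}.
\end{equation}
Roughly speaking, $\hat\m$ is $\m$ widened by $\rho$ in its tangent directions.

We work on $U=\m^{2\rho}$, with $\rho$ small. For $z\in U$ we write
\[
p=\pi(z),\qquad d=|z-p|,\qquad G(z)=Q_p(z-p).
\]

\begin{lemma}\label{estimates}
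The set $\{h\le\rho^2\}$ is a compact subset of $U$. On $U$ the maps $h$, $G_1$ and $\Pi$ are smooth, and
\begin{align*}
h&=d^2+O(\rho^4), & G_1&=G+O(\rho^2), & \Pi&=Q_p+O(\rho),\\
\nabla h&=2(z-p)+O(\rho^2), & DG_1&=Q_p+O(\rho), & D\Pi&=O(1).
\end{align*}
\end{lemma}

\begin{proof}
On all of $\R^N$ we have $d(z,Y)^2-\rho^4\le h\le d(z,Y)^2$ and $d(z,\m)\le d(z,Y)\le d(z,\m)+\rho^3$. This gives the first claim and the estimate of $h$. The weights $w_y=e^{-\theta(|z-y|^2-h)}$ sum to $1$, and
\[
\sum w_y|z-y|^2=h+\theta^{-1}\sum w_y\log(1/w_y)\le d^2+O(\rho^4).
\]
By \eqref{growth}, $\sum w_y|y-p|^2=O(\rho^4)$. Since $\nabla h=2\sum w_y(z-y)$, the estimate of $\nabla h$ follows.

Every $z\in U$ is within $4\rho$ of $Y_0$, so the $\phi_y$ are defined and smooth. The points of $Y_0$ within $5\rho$ of $z$ are within $7\rho$ of $p$, and the chart at $p$ shows that there are $O(1)$ of them. Hence $\nabla\phi_y=O(1/\rho)$. For these points \eqref{flat} gives
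\[
\hat Q_y=Q_p+O(\rho),\qquad \hat Q_y(z-y)=G(z)+O(\rho^2).
\]
Using $\sum\phi_y=1$ and $\sum\nabla\phi_y=0$, we obtain the estimates of $G_1$ and $DG_1$. In the same way $\sum\phi_y\hat Q_y=Q_p+O(\rho)$, with derivative $O(1)$. Cauchy's integral for the spectral projection, over the circle of radius $1/2$ about $1$, transfers these two bounds to $\Pi$.
\end{proof}

The map $G$ vanishes on $\m$ but need not be smooth. The next lemma replaces it by a smooth map.

\begin{lemma}\label{smoothing}
There is a smooth $G_0:U\to\R^N$ with $|G_0-G|\le\rho d$ and $DG_0=Q_p+O(\rho)$.
\end{lemma}

\begin{proof}
The map $G$ is locally Lipschitz on $\m^{3\rho}$. Where $\pi$ is differentiable, $D\pi$ takes values in $T_p\m$, so $DG=Q_p+O(d)$ by \eqref{flat}. Thus for any $t>0$, a fine mollification $G^*$ of $G$ satisfies $|G^*-G|\le\rho t$ and $DG^*=Q_p+O(\rho)$ on $U$.

Extend $\m$ slightly to a smooth open $k$-manifold, with nearest point map $\pi^+$. The map $G^+(z)=z-\pi^+(z)$ is smooth near $\m$, vanishes on $\m$, and has derivative $Q_q$ at $q\in\m$. By Taylor's formula at $p$, there is $t>0$, depending on $\m$, such that $|G^+-G|\le\rho d$ and $\|DG^+-Q_p\|\le\rho$ on $\m^{2t}$.

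Take a smooth $\zeta$ with values in $[0,1]$, equal to $1$ on $\m^t$ and supported in $\m^{2t}$, with $|\nabla\zeta|\le2/t$. Put $G_0=\zeta G^++(1-\zeta)G^*$. Since $G^*$ is used only where $d\ge t$, we have $|G_0-G|\le\rho d$. The term of $DG_0$ that contains $\nabla\zeta$ has norm at most $(2/t)\,|G^+-G^*|\le6\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{reconstruct}]
For $t\in[0,1]$ put
\[
G_t=(1-t)G_0+tG_1,\qquad Z_t=\{z\in U:\Pi G_t=0\},\qquad W_t=Z_t\cap\{h\le\rho^2\}.
\]
Then $W_1=\hat\m$. By the two lemmas, $G_t=G+O(\rho^2)=O(\rho)$ and $D(\Pi G_t)=Q_p+O(\rho)$. So $\Pi G_t$ is a section of the rank $N-k$ bundle $\operatorname{im}\Pi$ that is transverse to zero. Therefore $Z_t$ is a smooth $k$-manifold, and the projection to $T_zZ_t$ is $P_p+O(\rho)$.

On $Z_t$ we have $G=Q_pG=\Pi(G-G_t)+O(\rho)|G|$, so $|G|\le2|G-G_t|$. Since $Q_p\nabla d=G/d$, and $d\ge\rho/2$ where $h=\rho^2$, it follows that
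\begin{equation}\label{almosttangent}
|Q_p\nabla d|=O(\rho)\qquad\text{on }Z_0\setminus\m\text{ and on }Z_t\cap\{h=\rho^2\}.
\end{equation}
Where $h=\rho^2$ we also have $\nabla h=2d\,(\nabla d+O(\rho))$. Thus $\rho^2$ is a regular value of $h$ on every $Z_t$. The set $\{(z,t):z\in W_t\}$ is compact, and the coordinate $t$ is a submersion on it and on its side $\{h=\rho^2\}$. By Ehresmann's theorem, the $W_t$ are the images of a smooth isotopy of embeddings.

It remains to compare $W_0$ with $\m$. On $\m$ we have $G_0=0$ and $h<\rho^2$. So $\m$ is a compact domain with smooth boundary in the interior of $W_0$. On $W_0\setminus\m$ let $\xi$ be the projection of $\nabla d$ to $TZ_0$. By \eqref{almosttangent}, $\xi=\nabla d+O(\rho)$.

The field $\xi$ extends continuously to $\bm$ as the outward unit normal. Indeed, let $z\to q\in\bm$ within $Z_0\setminus\m$. Every limit of $(z-\pi(z))/d$ lies in the normal cone of $\m$ at $q$. It is also a limit of secant directions of $Z_0$, so it lies in $T_q\m$. Only the outward unit normal has both properties.

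Approximate $\xi$ by a smooth tangent field on the compact manifold $W_0\setminus\m^\circ$. This field enters along $\bm$, exits along $\partial W_0$, and increases $d$ at rate at least $1/2$. So every trajectory runs from $\bm$ to $\partial W_0$ in finite time, and $W_0$ is $\m$ with a collar attached. (If $\bm=\emptyset$, the same argument shows that $W_0=\m$.) Shrinking the collar is an isotopy from $W_0$ to $\m$. The isotopy extension theorem completes the proof.
\end{proof}

\subsection{Tangent spaces from close triples}

Fix a small $\eta=\eta(k)>0$. Let $y_-,y_0,y_+\in X$, let $\alpha\in[0,1]$ be a fraction with denominator at most $n$, and put $w=y_0-\alpha y_--(1-\alpha)y_+$. If $w\ne0$ and
\begin{equation}\label{witness}
\alpha|y_--y_0|^2+(1-\alpha)|y_+-y_0|^2\le\eta\,|w|,
\end{equation}
we call $v=w/|w|$ a \emph{witness} based at $y_0$. By \eqref{flat}, every witness satisfies $|Q_{y_0}v|\le\eta/2$. In words, the triple bends too sharply for the curvature of $\m$ to account for it, so it must bend in a tangent direction.

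The rule of Theorem~\ref{tangent} is as follows. Among the witnesses based in $B_{3\eta}(y)$, choose $k$ that span a parallelepiped of largest volume. Let $\hat Q_y$ be the projection to the orthogonal complement of their span. If there are no $k$ independent witnesses, define $\hat Q_y$ arbitrarily.

\begin{lemma}\label{triples}
Let $\m\in\cl$ with $\diam\m\ge2\eta$ and $V\ge1$. Let $n\ge\Lambda\nu_{2/3}$ with $\Lambda\ge1$, and let $\delta$ be small in terms of $k$ and $\Lambda$. Fix $p\in\m$ and a unit vector $e\in T_p\m$. Except with probability $2\delta^{\,c\eta^2\Lambda^3}$, there is a witness $v$ based in $B_{2\eta}(p)$ with $|\langle v,e\rangle|\ge c_1/3$.
\end{lemma}

\begin{proof}
Put $\ell=\Lambda\delta^{-1/3}$, so that $n\ge\ell\nu_1$. Keep the set of allowed fractions $\alpha$ fixed. Then adding points only adds witnesses. A Poisson variable of mean $\ell\nu_1/2$ is at most $n$ with probability at least $1/2$. So the probability of failure is at most twice the one for a Poisson sample of this mean size. Such a sample has intensity at least $\ell\delta^{1-k}/2$.

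Since $\diam\m\ge2\eta$, there is a unit speed shortest path $\gamma:[0,\eta]\to\m$ starting at $p$. By \eqref{geodesic}, the cells
\[
S_i=\m\cap B_\delta(\gamma(3i\delta)),\qquad0\le i\le\eta/(3\delta),
\]
are disjoint. By Lemma~\ref{volume} we may thin the process so that every cell has the same mean number $\lambda=c\ell\delta$ of points, uniformly distributed in it. Put $m=\lfloor1/\lambda\rfloor$, which has order $\delta^{-2/3}/\Lambda$. Group the cells into disjoint blocks of $3m$ consecutive cells. There are at least $c\eta\ell$ blocks.

Put $\kappa=c_1\eta/25$. Take $i$ in the middle third of a block, and integers $1\le a,b\le m$ with $ab\le\kappa/\delta$. Consider the event that the block contains exactly three points, $y_-\in S_{i-a}$, $y_0\in S_i$ and $y_+\in S_{i+b}$. It has probability $\lambda^3e^{-3m\lambda}\ge e^{-3}\lambda^3$, and these events are disjoint for different $(i,a,b)$.

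On this event take $\alpha=b/(a+b)$, which is allowed because $2m\le1/\delta\le n$. By \eqref{geodesic},
\[
|w|\le2\delta+9ab\delta^2\le3\delta .
\]
Since $|y_--y_0|\le5a\delta$ and $|y_+-y_0|\le5b\delta$, the left side of \eqref{witness} is at most $25ab\delta^2\le c_1\eta\delta$. By \eqref{flat}, $|P_qe|\ge1-2\eta\ge1/2$ for $q$ on $\gamma$. So Lemma~\ref{volume} shows that, given $y_-$ and $y_+$, we have $|\langle w,e\rangle|\ge c_1\delta$ with probability at least $1/2$. In that case \eqref{witness} holds, and $w/|w|$ is the required witness.

For small $\delta$, the number of admissible pairs $(a,b)$ is at least
\[
\sum_{\kappa/(\delta m)\le a\le m}\Big\lfloor\frac{\kappa}{\delta a}\Big\rfloor\ge\frac{c\eta}{\delta}\log\frac1\delta ,
\]
because $m\le\kappa/\delta$ and the ratio of the limits of summation exceeds $\delta^{-1/4}$. So each block succeeds with probability at least
\[
c\,\lambda^3m\,\eta\,\delta^{-1}\log(1/\delta)\ge c\,\eta\,\ell^2\delta\log(1/\delta).
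\]
The blocks are independent. All of them fail with probability at most $\exp(-c\eta^2\ell^3\delta\log(1/\delta))$, and $\ell^3\delta=\Lambda^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tangent}]
Apply Lemma~\ref{triples} to every $p$ in a maximal $\eta$-separated subset of $\m$, and every $e$ in a $(c_1/12)$-net of the unit sphere of $T_p\m$. By Lemma~\ref{dense} there are at most $C\eta^{-1}\delta^{-A-k}$ such pairs. For $\Lambda$ large and $\delta$ small, all of them succeed with probability at least $1-\delta$. Assume this.

Let $y\in X$, and choose a net point $p$ within $\eta$ of $y$. By \eqref{flat}, every unit vector of $T_y\m$ is within $4\eta$ of a unit vector of $T_p\m$. Take $\eta\le c_1/48$. Then for every unit $e'\in T_y\m$ there is a witness $v$ based in $B_{3\eta}(y)$ with $|\langle v,e'\rangle|\ge c_1/6$.

Apply this $k$ times, each time with $e'\in T_y\m$ orthogonal to the witnesses already chosen. This gives $k$ witnesses that span volume at least $(c_1/6)^k$. The witnesses selected by the rule span at least this volume. By Cramer's rule, every unit vector in their span is a combination of them with coefficients at most $(6/c_1)^k$ in absolute value. Each of them satisfies $|Q_yv|\le7\eta$, by \eqref{flat}. Since their span and $T_y\m$ both have dimension $k$,
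\[
\|\hat Q_y-Q_y\|\le7k\,(6/c_1)^k\,\eta .
\]
This is at most $\rho$ when $\eta$ is small in terms of $k$.
\end{proof}

\subsection{Lower bounds}

All manifolds constructed below have the following form, with uniform constants. In every ball of a fixed radius, $(\m,\bm)$ is the image of part of $(L,\partial L)$ under a bi-Lipschitz map $\Phi$ with bounded second derivatives, where $L\subset\R^k$ is convex and $\reach(\partial L)\ge c\delta$. We have
\[
\Phi(x')-\Phi(x)=D\Phi(x)(x'-x)+O(|x'-x|^2),
\]
and $D\Phi$ maps tangent cones to tangent cones. So Federer's criterion gives $\reach(\m)\ge c$ and $\reach(\bm)\ge c\delta$. The volumes will be at most a small multiple of $V$. A dilation by a fixed factor therefore puts the manifolds in $\cl$. It does not change the statistical problem, and we do not mention it again.

The first lemma is a coupon collector argument, as in~\cite{B2}.

\begin{lemma}\label{holes}
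Under the hypotheses of Theorem~\ref{main}, $n(H_j)\ge c\nu_j\log\nu_j$ for $1\le j\le k$.
\end{lemma}

\begin{proof}
Let $\Sigma\subset\R^{j+1}$ be a sphere whose radius is a small multiple of $\nu_j^{1/j}$. Since $\nu_j\ge V\ge C$, we may assume that the radius is at least $20$. Choose $m\asymp\nu_j$ points $s_1,\dots,s_m\in\Sigma$, with $m\ge2$, at pairwise spherical distances at least $10$.

If $j=k$, put $\m_0=\Sigma$ and $\m_i=\{s:d_\Sigma(s,s_i)\ge3\}$. If $j<k$, use normal coordinates $(s,u)\in\Sigma\times\R^{k-j}$ near $\Sigma$ in $\R^k$. Fix a smooth convex function $\chi_0$ that vanishes exactly on $(-\infty,0]$ and has $\chi_0(1)=1$. Put
\[
\m_0=\{|u|\le\delta\},\qquad \m_i=\Big\{\frac{|u|^2}{\delta^2}+\chi_0\Big(\frac{3-d_\Sigma(s,s_i)}{\delta}\Big)\le1\Big\}.
\]
Taking $d_\Sigma(s,s_i)$ as a coordinate near the rim of the hole shows that these manifolds have the form described above. We have $H_j(\m_0)=\Z$, while $\m_i$ is contractible for $i\ge1$.

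The holes $\m_0\setminus\m_i$ are disjoint and have a common probability $q\asymp1/m$ in $\m_0$. Compare a sample from $\m_i$, with $i\ge1$ uniformly random, to a sample from $\m_0$. The likelihood ratio is
\[
\frac1m\sum_{i=1}^m(1-q)^{-n}\,\mathbf 1[X\subset\m_i].
\]
Under $\m_0$ the terms are negatively correlated, so the variance is at most $(1-q)^{-n}/m$. For $n\le cm\log m$ this is less than $1$, and then $\TV<1/2$. An estimator with success probability $3/4$ would force $\TV\ge1/2$.
\end{proof}

We turn to orientability. Let $\varepsilon=\varepsilon(k)>0$ be small, let $\delta$ be small in terms of $\varepsilon$, and put $\ell=\varepsilon\delta^{-1/3}$. Let $B=\{(u,v)\in\R\times\R^{k-2}:u^2+|v|^2\le\delta^2\}$. Fix a smooth function $\vartheta$ that equals $0$ for $t\le1/3$ and $\pi$ for $t\ge2/3$. For $\omega\in\{0,1\}$ put $e_\omega(t)=(\cos\omega\vartheta(t),\sin\omega\vartheta(t))$. A \emph{piece of type $\omega$} is the image of
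\[
\Phi:[0,1]\times B\to\R\times\R^2\times\R^{k-2},\qquad\Phi(t,u,v)=\big(t,\ f(t)+u\,e_\omega(t),\ v\big).
\]
A piece of type $1$ carries a half twist.

The core $f$ is random. Fix a smooth function $\psi$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$, and put
\begin{equation}\label{prior}
f(t)=\sum_{s}\ \sum_{t_0\in s\Z\cap[1/4,3/4]}\ \sum_{q=0}^2\ \xi_{s,t_0,q}\ s^2(\ell s)^{1/2}\Big(\frac{t-t_0}{s}\Big)^q\,\psi\Big(\frac{t-t_0}{s}\Big).
\end{equation}
Here $s$ runs over the numbers $2^{-i}/\ell\ge\delta$ with $i\ge0$. The coordinates of the vectors $\xi_{s,t_0,q}\in\R^2$ are independent, with density $\cos^2(\pi x/2)$ on $[-1,1]$. The sum is finite, so $f$ is smooth, and it is supported in $(0,1)$. Summing geometric series gives $|f''|\le C$ and $|f|,|f'|\le C/\ell$.

Let $\mathsf P_\omega$ be the law, averaged over $f$, of a Poisson process on a piece of type $\omega$ with intensity $\ell/\vol(B)$ per unit volume.

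\begin{lemma}\label{twist}
$1-\TV(\mathsf P_0,\mathsf P_1)\ge c\,\delta^{C\varepsilon^3}$, where $c$ and $C$ do not depend on $\varepsilon$.
\end{lemma}

\begin{proof}
\emph{Step 1: removing the Jacobian.} Take a Poisson process of intensity $\ell/\vol(B)$ on $[0,1]\times B$, and call it the \emph{design}. Its points are $(t,u_t,v_t)$, where $t$ runs over a Poisson process $\mathcal T$ of rate $\ell$ on $[0,1]$. Let $\bar{\mathsf P}_\omega$ be the law of its image under $\Phi$, averaged over $f$.

The Jacobian of $\Phi$ is $(1+\langle f'+ue_\omega',e_\omega^\perp\rangle^2)^{1/2}$, which lies in $[1,1+C\ell^{-2}]$. So, given $f$, the true process is this image together with an independent Poisson process of mean size at most $C/\ell\le1$. Hence $\mathsf P_\omega\ge e^{-1}\bar{\mathsf P}_\omega$. By Le Cam's inequality, it suffices to show that $\aff(\bar{\mathsf P}_0,\bar{\mathsf P}_1)\ge\delta^{C\varepsilon^3}$.

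Since $B$ is symmetric in $u$, we may replace $e_1(t)=-e_0$ by $e_0$ for $t>2/3$ without changing $\bar{\mathsf P}_1$. The two types then differ only by displacements $a_t=u_t(e_1(t)-e_0)$ at the points $t\in\mathcal T\cap J$, where $J=[1/3,2/3]$. Note that $|a_t|\le2\delta$.

\emph{Step 2: absorbing the twist in the core.} For $t\in\mathcal T\cap J$ let $s_1\le s_2\le s_3$ be the distances to the three nearest other points of $\mathcal T$. Replace each by $1/\ell$ if it is larger or undefined. Put
\[
\beta(t)=\frac{\delta}{s_1s_2\,(\ell s_3)^{1/2}} .
\]
Suppose that $\beta(t)\le1$ for all these $t$. Then $s_3\ge\sqrt\delta$. So we can choose a scale $s\in(s_3/8,s_3/4]$ in \eqref{prior}, and a centre $t_0$ with $|t-t_0|\le s/2$. Define
\[
g_t(x)=\psi\Big(\frac{x-t_0}{s}\Big)\prod_{t'\in\mathcal T,\ 0<|t'-t|<s_3}\frac{x-t'}{t-t'} .
\]
This function equals $1$ at $t$ and vanishes at all other points of $\mathcal T$. The product has at most two factors. As a polynomial in $(x-t_0)/s$, it has coefficients $O(s_3^2/(s_1s_2))$. Hence $a_tg_t$ has the form \eqref{prior}, with three coefficients of size $O(\beta(t))$ and all others zero. Points that use the same pair $(s,t_0)$ are within $s$ of each other, so there are at most three of them.

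Put $g=\sum_ta_tg_t$. On the given design, type $1$ with core $f$ produces exactly the same points as type $0$ with core $f+g$. Passing from $f$ to $f+g$ shifts the vector of all coefficients by a vector $\Delta$ that depends only on the design, with $|\Delta|^2\le C\sum_t\beta(t)^2$ and $\max_i|\Delta_i|\le C\max_t\beta(t)$.

The square root of the density $\cos^2(\pi x/2)$ has a derivative of squared $L^2$ norm $\pi^2/4$. So this density and its shift by $\Delta_i$ have affinity at least $1-2\Delta_i^2$. If $\max_t\beta(t)$ is below a small constant, the affinity given the design is therefore at least $\exp(-C\sum_t\beta(t)^2)$. For a large enough $C_1\ge1$, averaging over the design gives
\begin{equation}\label{product}
\aff(\bar{\mathsf P}_0,\bar{\mathsf P}_1)\ge\E\prod_{t\in\mathcal T\cap J}\big(1-C_1\beta(t)^2\big)_+ ,
\end{equation}
since the product vanishes on all other designs.

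\emph{Step 3: averaging.} Divide $J$ into $\lceil\ell\rceil$ equal intervals. The part of the product in \eqref{product} that comes from one interval can only decrease when a point is added to $\mathcal T$. By Harris's inequality, the expectation is at least the product of the expectations of these parts. Each interval contains at most one point on average. By Mecke's formula, each part has expectation at least $1-\E\min(1,C_1\beta^2)$, where $\beta$ is computed at a point of $J$ added to $\mathcal T$.

Put $x_i=\ell s_i$ and $\beta_0=\delta\ell^2=\varepsilon^2\delta^{1/3}$, so that $\beta=\beta_0/(x_1x_2x_3^{1/2})$. The $x_i$ are the first three points of a Poisson process of rate $2$, truncated at $1$. Their joint law is at most $8\sigma^{\otimes3}$, where $\sigma$ is Lebesgue measure on $[0,1]$ plus a unit mass at $1$. For $w>0$,
\[
\int\min\Big(1,\frac{w^2}{x^2}\Big)d\sigma(x)\le3\min(1,w),\qquad\int\min\Big(1,\frac wx\Big)d\sigma(x)\le w\Big(2+\log_+\frac1w\Big).
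\]
Integrate over $x_1$, then $x_2$, then $x_3$, using $\int x^{-1/2}d\sigma=3$. This gives
\[
\E\min(1,C_1\beta^2)\le C\beta_0\log(1/\beta_0)\le C\delta\ell^2\log(1/\delta),
\]
which is less than $1/2$ for small $\delta$. So the right side of \eqref{product} is at least $\exp(-C\ell^3\delta\log(1/\delta))=\delta^{C\varepsilon^3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
The first claim is Lemma~\ref{holes}. For the second, let $m$ be the integer part of a small multiple of $\nu_1$. Then $m\ge c/\delta$, because $k\ge2$. Let $\Gamma\subset\R^2$ be a smooth closed curve made of two parallel segments of length $m$ and two fixed end caps. In $\Gamma\times B\subset\R^{k+1}$, replace the part over one segment by $m$ pieces of types $\omega_1,\dots,\omega_m$, with independent cores.

The result $\m$ has the form described at the start of this subsection, with $L=\R\times B$. It is a $(k-1)$-disc bundle over the circle, and it is orientable exactly when $\sum\omega_i$ is even. The group $H_{k-1}(\bm)$ also determines this parity. For $k=2$ it is $\Z^2$ in the even case and $\Z$ in the odd case. For $k\ge3$ it is $\Z$ and $0$ respectively.

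Sample $\m$ by a Poisson process of intensity $\ell/\vol(B)$. Let $\mathsf P_{\rm even}$ and $\mathsf P_{\rm odd}$ be the laws of the points on the pieces when $\omega$ is uniform among the vectors of the given parity. The remaining points are independent of these, with a law that does not depend on $\omega$. We have
\[
\mathsf P_{\rm even}-\mathsf P_{\rm odd}=2^{1-m}(\mathsf P_0-\mathsf P_1)^{\otimes m},\qquad\text{so}\qquad\TV(\mathsf P_{\rm even},\mathsf P_{\rm odd})=\TV(\mathsf P_0,\mathsf P_1)^m .
\]
Choose $\varepsilon$ so that the exponent in Lemma~\ref{twist} is at most $1/2$. Then this distance is at most $\exp(-c\delta^{-1/2})$, which is less than $0.1$ for small $\delta$.

With probability at least $0.99$ the process has at least $m\ell/2$ points. Given their number, they are independent and uniform on $\m$. Suppose that an estimator succeeds with probability $3/4$ from $n\le m\ell/2$ points. Applied to $n$ of the Poisson points chosen at random, it finds the parity with probability at least $0.74$. This forces $\TV(\mathsf P_{\rm even},\mathsf P_{\rm odd})\ge0.48$, a contradiction. Hence $n>m\ell/2\ge c\nu_{2/3}$.
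\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{conclusion}

The lower bounds follow from Theorem~\ref{lower}. Indeed, the homotopy type determines $H_1$, and each invariant in (c) determines either orientability or $H_{k-1}(\bm)$.

For the upper bound in (a), apply Theorem~\ref{homology} with $a=c\delta^k/V$, as Lemma~\ref{volume} allows. Then $b\asymp1/\nu_j$, so $C\nu_j\log\nu_j$ points suffice.

For (b), Lemma~\ref{dense} shows that $C\nu_1\log\nu_1$ points are $1/4$-dense with probability at least $3/4$. Then $X^{1/2}$ deformation retracts to $\m$ along the segments from $z$ to $p=\pi(z)$, by the argument of~\cite{NSW,WW,Att}. To see this, let $z\in B_{1/2}(y)$ with $y\in X$. If $|y-p|<1/2$, the segment lies in this ball. Otherwise \eqref{growth} gives $d^2+(1-d)/4<1/4$, so $d<1/4$. The segment then lies in $B_{1/2}(y')$ for any $y'\in X\cap B_{1/4}(p)$.

For (c), take $n\ge\Lambda\nu_{2/3}$. By Lemma~\ref{dense}, $X$ is $\eta$-dense with probability at least $1-\delta$ when $\delta$ is small. Assume this. If $\diam X<2\eta$, return a flat $k$-disc. This is correct: here $\diam\m<4\eta<\rho^3$, so Theorem~\ref{reconstruct} applies to a single point of $\m$ with its true tangent space, and for these data \eqref{estimator} is a flat disc.

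Otherwise $\diam\m\ge2\eta$. Compute the $\hat Q_y$ by the rule of Theorem~\ref{tangent}, and return $\hat\m$ with $Y=X$. By Theorem~\ref{reconstruct}, the output is ambient isotopic to $\m$ with overall probability at least $1-2\delta$. It then determines every invariant in (c). \qed

\begin{remark}
Positive codimension and connectedness are both needed. If $N=k$, then $Q_y=0$ is known. Theorem~\ref{reconstruct}, Lemma~\ref{dense} and the case $j=1$ of Lemma~\ref{holes}, whose examples lie in $\R^k$, show that the isotopy type then costs order $\nu_1\log\nu_1$.

If $\m$ may be disconnected, it can consist of order $\nu_0$ distant discs of radius $\delta$. Deleting one at random, as in Lemma~\ref{holes}, shows that $H_0$ costs at least order $\nu_0\log\nu_0$. So the order of the bound in~\cite{WW} is optimal for counting small components. Part (a) does not use connectedness.
\end{remark}

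\section{Discussions}

For connected manifolds with boundary we have found the sample complexity of homology, homotopy type and isotopy type in terms of both reaches. The estimators use only $\tau$ and $k$, and no constant depends on the ambient dimension. We have not optimized the constants or tested the estimators numerically. Three questions seem natural.

First, orientability is the vanishing of the first Stiefel--Whitney class, and its cost is set by the parts of $\m$ that look one-dimensional. By analogy with Theorem~\ref{homology}, a characteristic class of degree $j$ should be governed by the parts that look $j$-dimensional. We do not know its exponent for $j\ge2$.

Second, our samples are free of noise. Noise much larger than $\delta$ swamps the displacement measured by a witness. It would be interesting to know how the exponent $2/3$ changes with the noise level, and under bounds on higher derivatives of $\m$.

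Third, Theorem~\ref{homology} already covers corners and stratified spaces of positive reach, which is part of the problem raised at the end of~\cite{WW}. Recovering the strata themselves is a finer task. Theorem~\ref{main}(c) settles it for the two strata of a manifold with boundary, and the case of thin manifolds with corners remains open.

\begin{thebibliography}{99}\small
\bibitem{AAL} E.~Aamari, C.~Aaron and C.~Levrard. Minimax boundary estimation and estimation with boundary. arXiv:2108.03135, 2021.
\bibitem{AL} E.~Aamari and C.~Levrard. Stability and minimax optimality of tangential Delaunay complexes for manifold reconstruction. \emph{Discrete Comput. Geom.} 59, 2018.
\bibitem{ArL} P.~M.~Aronow and P.~Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.
\bibitem{Att} D.~Attali, H.~Dal Poz Kou\v{r}imsk\'a, C.~Fillmore, I.~Ghosh, A.~Lieutier, E.~Stephenson and M.~Wintraecken. Tight bounds for the learning of homotopy \`a la Niyogi, Smale, and Weinberger for subsets of Euclidean spaces and of Riemannian manifolds. arXiv:2206.10485, 2022.
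\bibitem{B1} S.~Balakrishnan, A.~Rinaldo, D.~Sheehy, A.~Singh and L.~Wasserman. Minimax rates for homology inference. arXiv:1112.5627, 2011.
\bibitem{B2} S.~Balakrishnan, A.~Rinaldo, A.~Singh and L.~Wasserman. Tight lower bounds for homology inference. arXiv:1307.7666, 2013.
\bibitem{BLW} J.-D.~Boissonnat, A.~Lieutier and M.~Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. \emph{J. Appl. Comput. Topol.} 3, 2019.
\bibitem{CCL} F.~Chazal, D.~Cohen-Steiner and A.~Lieutier. A sampling theory for compact sets in Euclidean space. \emph{Discrete Comput. Geom.} 41, 2009.
\bibitem{CL} F.~Chazal and A.~Lieutier. Weak feature size and persistent homology: computing homology of solids in $\R^n$ from noisy data samples. \emph{Proc. Symposium on Computational Geometry}, 2005.
\bibitem{CC} S.-W.~Cheng and M.-K.~Chiu. Implicit manifold reconstruction. \emph{Discrete Comput. Geom.} 62, 2019.
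\bibitem{CEH} D.~Cohen-Steiner, H.~Edelsbrunner and J.~Harer. Stability of persistence diagrams. \emph{Discrete Comput. Geom.} 37, 2007.
\bibitem{DLRW} T.~K.~Dey, K.~Li, E.~A.~Ramos and R.~Wenger. Isotopic reconstruction of surfaces with boundaries. \emph{Comput. Graph. Forum} 28, 2009.
\bibitem{DMRW} E.~Dobriban, R.~Mukherjee, J.~M.~Robins and Z.~Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783, 2026.
\bibitem{Fed} H.~Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.} 93, 1959.
\bibitem{FIKLN} C.~Fefferman, S.~Ivanov, Y.~Kurylev, M.~Lassas and H.~Narayanan. Fitting a putative manifold to noisy data. \emph{Proc. Conference on Learning Theory}, 2018.
\bibitem{GSJ} T.~Gasser, L.~Sroka and C.~Jennen-Steinmetz. Residual variance and residual pattern in nonlinear regression. \emph{Biometrika} 73, 1986.
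\bibitem{Guth} L.~Guth. Volumes of balls in Riemannian manifolds and Uryson width. \emph{J. Topol. Anal.} 9, 2017.
\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{LLNR} Y.~Liokumovich, B.~Lishak, A.~Nabutovsky and R.~Rotman. Filling metric spaces. \emph{Duke Math. J.} 171, 2022. Numbering as in arXiv:1905.06522.
\bibitem{NSW} P.~Niyogi, S.~Smale and S.~Weinberger. Finding the homology of submanifolds with high confidence from random samples. \emph{Discrete Comput. Geom.} 39, 2008.
\bibitem{Pap} P.~Papasoglu. Uryson width and volume. \emph{Geom. Funct. Anal.} 30, 2020.
\bibitem{SGWH} Y.~Shen, C.~Gao, D.~Witten and F.~Han. Optimal estimation of variance in nonparametric regression with random design. arXiv:1902.10822, 2019.
\bibitem{Tsy} A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{WW} Y.~Wang and B.~Wang. Topological inference of manifolds with boundary. arXiv:1810.05759, 2018.
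\end{thebibliography}

\end{document}
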